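# Continuous DR-Submodular Maximization with Logarithmically Many Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Monotone DR-submodular functions* are generally non-concave, yet they can be maximized over any down-closed convex set with the optimal ratio $1-1/e$. The Frank-Wolfe variant of Bian, Mirzasoleiman, Buhmann and Krause attains this ratio with $K$ gradients, up to an error proportional to a smoothness constant divided by $K$. We improve the dependence on both quantities. Specifically, i) we prove a horizon-independent regret bound for online linear optimization with coordinate-wise decreasing rewards; ii) with no smoothness assumption, we obtain a deterministic $(1-1/e-\epsilon)$-approximation in dimension $n$ from $O(\epsilon^{-1}\log n)$ gradients; iii) for $L$-smooth functions on sets of radius $D$, we reduce the error from $O(LD^2/K)$ to $O(LD^2\log^2K/K^2)$, in any dimension. As a consequence, monotone submodular set functions can be maximized under a matroid constraint, with ratio $1-1/e-\epsilon$, in $O(\epsilon^{-1}\log n)$ rounds of value queries. The earlier bounds were $O(\epsilon^{-3}\log n\log r)$ for a matroid of rank $r$ and $O(\epsilon^{-2}\log n)$ for a cardinality constraint.

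## 1 Introduction

Few classes of non-convex problems admit global guarantees. One that does is the maximization of monotone functions with diminishing returns (DR), which covers budget allocation, sensor energy management and the relaxations of many subset selection problems. In these applications the constraint is known in advance, while each gradient may require a simulation or a pass over the data. This paper asks how many gradients are needed.

Bian et al. (2017, Theorem 1 and Corollary 1) proved that $K$ steps of a Frank-Wolfe variant over a down-closed convex set $\mathcal P$ give
$$f(x^K)\ge (1-1/e)\,\mathrm{OPT}-\frac{L_{\mathcal P}}{2K}.\tag{1}$$
Here $L_{\mathcal P}$ is a Lipschitz constant for the derivative of $t\mapsto f(x+tv)$, $v\in\mathcal P$. If $\nabla f$ is $L$-Lipschitz and $\mathcal P$ has radius $D$, one can take $L_{\mathcal P}=LD^2$. The ratio $1-1/e$ is optimal, so what remains to improve is the error term, which can be arbitrarily large compared with OPT.

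Our starting point is that the gradients along an increasing trajectory decrease in every coordinate. In Section 3 we give a rule for choosing directions whose *total* loss on such a sequence does not grow with the number of steps. In Section 4 we use it to replace the error in (1) by $5\ln(en)\,\mathrm{OPT}/K$. In Section 5 we treat smooth functions and obtain dimension-free bounds, including an accelerated rate. Section 6 gives applications. Table 1 summarizes the results, with $\kappa=4+LD^2/\mathrm{OPT}$.

| Setting | Loss below $(1-1/e)\mathrm{OPT}$ | Best earlier bound known to us | This work |
|---|---|---|---|
| General $\mathcal P$ | $\epsilon\,\mathrm{OPT}$ | none polylogarithmic in $n$ | $O(\epsilon^{-1}\log n)$ |
| General $\mathcal P$, smooth | $\delta$ | $O(LD^2/\delta)$ | $\tilde O(\sqrt{LD^2/\delta})$ |
| General $\mathcal P$, smooth | $\epsilon\,\mathrm{OPT}$ | $O(\kappa/\epsilon)$ | $O((\epsilon^{-1}+\log\log\kappa)\log\kappa)$ |
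| $m$ packing constraints | $\epsilon\,\mathrm{OPT}$ | $O(\epsilon^{-2}\log(n/\epsilon)\log m)$ | $O(\epsilon^{-1}\log n)$ |
| Cardinality constraint | $\epsilon\,\mathrm{OPT}$ | $O(\epsilon^{-2}\log n)$ | $O(\epsilon^{-1}\log n)$ |
| Matroid of rank $r$ | $\epsilon\,\mathrm{OPT}$ | $O(\epsilon^{-3}\log n\log r)$ | $O(\epsilon^{-1}\log n)$ |

*Table 1: Gradient queries (first three rows) and rounds of queries (last three rows).*

All our bounds count access to the objective. Each of our steps solves an explicit concave program over $\mathcal P$, which costs more than the linear program of a Frank-Wolfe step.

## 2 Background and related work

**Continuous submodular maximization.** The method behind (1) extends the continuous greedy algorithm (Calinescu et al., 2011). Later work developed projected and boosted gradient methods (Hassani et al., 2017; Zhang et al., 2022) and covered many oracle models (Pedramfar et al., 2023). With exact gradients, the bound for additive error $\delta$ remained $O(1/\delta)$. Adaptive stepsizes replace the smoothness constant by $\|\nabla f(0)\|_1$ (Li et al., 2023), and faster methods exist for *strongly* DR-submodular functions (Sadeghi and Fazel, 2021). Beating $1-1/e$ by a constant takes exponentially many queries (Pedramfar and Aggarwal, 2027). The other guarantee of Bian et al. (2017), the ratio $1/3$ for non-monotone functions on a box, was raised to the optimal $1/2$ by Niazadeh et al. (2018).

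**Adaptive complexity.** Balkanski and Singer (2018) proposed counting rounds of polynomially many value queries. They showed that a constant ratio requires $\Omega(\log n/\log\log n)$ rounds. The cardinality bound in Table 1 is due to Balkanski et al. (2019a), Chekuri and Quanrud (2019a), Ene and Nguyen (2019) and Fahrbach et al. (2019). For matroids see Balkanski et al. (2019b), Chekuri and Quanrud (2019b) and Ene et al. (2019); the last paper also gives the packing bound. Li et al. (2020) proved that $\Omega(1/\epsilon)$ rounds are necessary when $\epsilon\ge c/\log n$, for a constant $c$.

**Online learning and entropy regularization.** Our rule is a form of optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013). On the simplex, logarithmic regret for bounded decreasing rewards already follows from the path-length bound of Steinhardt and Liang (2014). Cutkosky et al. (2023) let an online learner choose the steps of a non-convex method. Ene and Nguyen (2027) use optimism to save rounds in unconstrained submodular maximization.

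Weighting an entropy by the rewards comes from decremental matching (Jambulapati et al., 2022; Chen et al., 2023). Chen et al. maintain a near-maximizer of a linear function over a down-closed convex set with $\tilde O(\epsilon^{-2})$ recomputations, and show that $\epsilon^{-2}$ is necessary for that task. We reach $\epsilon^{-1}$ because our directions only have to compete with one fixed point on average.

**Notation.** Vector inequalities, $\wedge$, $\vee$ and $(\cdot)_+$ are coordinate-wise, and $\|\cdot\|$ is the Euclidean norm. The set $\mathcal P\subset\mathbb R^n_+$ is compact, convex and down-closed, and $\bar u_i=\max_{x\in\mathcal P}x_i>0$. The function $f$ is continuously differentiable, monotone and DR-submodular on $[0,\bar u]$, meaning that $\nabla f(x)\ge\nabla f(y)\ge0$ whenever $x\le y$. We normalize $f(0)=0$, fix a maximizer $x^*$ over $\mathcal P$, and assume $\mathrm{OPT}=f(x^*)>0$. A *query* at $x\in\mathcal P$ returns $f(x)$ and $\nabla f(x)$.

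Integrating along a segment gives
$$\langle\nabla f(y),y-x\rangle\le f(y)-f(x)\le\langle\nabla f(x),y-x\rangle\qquad(x\le y).\tag{2}$$
Taking $y=x\vee x^*$ and using monotonicity gives
$$\mathrm{OPT}-f(x)\le\langle\nabla f(x),(x^*-x)_+\rangle\le\langle\nabla f(x),x^*\rangle.\tag{3}$$

## 3 Properties of antitone gradient sequences

Call a sequence of vectors *antitone* if $g^0\ge g^1\ge\dots\ge0$. A step in direction $v^k$ is chosen knowing the current gradient $g^k$. By (2), however, its gain is certified by the next gradient $g^{k+1}$. The following quantity measures what this delay costs.

**Definition 1 (capped regret).** Fix a cap $B>0$ and weights $a_k\in[0,1]$. The capped regret of directions $v^k\in\mathcal P$ against $u\in\mathcal P$ is
$$\mathrm{Reg}_T(u)=\sum_{k=0}^{T-1}a_k\Big[\min\{\langle g^k,u\rangle,B\}-\langle g^{k+1},v^k\rangle\Big].$$

We will take $B$ of order OPT. Gains above that level are never needed, and ignoring them removes the dependence on the size of $\nabla f(0)$.

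Fix a positive vector $\tau$ and a number $\Lambda\ge0$, and put $b=e^\Lambda\tau$. Define the truncated entropies
$$\psi_i(s)=\int_0^s\ln\frac{b_i}{\min\{b_i,\max\{t,\tau_i\}\}}\,dt.$$
They are concave and non-decreasing, with $0\le\psi_i(s)\le\Lambda s$. Let
$$Z(g)=\{(v,w):\ v\in\mathcal P,\ 0\le w\le v,\ \langle g,w\rangle\le B\}.$$
We choose $v^k$ by solving the concave program
$$(v^k,w^k)\in\arg\max_{(v,w)\in Z(g^k)}\ \sum_{j=0}^{k}a_j\min\{\langle g^j,v\rangle,B\}+\sum_{i=1}^n g^k_i\,\psi_i(w_i).\tag{4}$$
The entropy is weighted by the *current* gradient. When a partial derivative drops, the regularizer drops too, and this pays for the lost gain. Only the part of $v$ outside the range $[\tau,b]$, namely
$$\rho(v)=v\wedge\tau+(v-b)_+,$$
is left unpaid.

**Proposition 1.** For every antitone sequence, every $T$ and every $u\in\mathcal P$, rule (4) satisfies
$$\mathrm{Reg}_T(u)\le\Lambda B+\sum_{k=0}^{T-1}\langle g^k-g^{k+1},\rho(v^k)\rangle.$$
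If each program (4) is solved to additive error $\xi$, the bound grows by at most $T(\xi+\sqrt{2\xi\Gamma})$, where $\Gamma=\sum_i g_i^0\bar u_i^2/\tau_i$.

Proofs are given in the Appendix. The next lemma turns regret into an approximation guarantee. From now on $K\ge2$ and
$$x^0=0,\qquad x^{k+1}=x^k+v^k/K,\qquad a_k=(1-1/K)^{K-1-k}\in[1/e,1]\qquad(0\le k<K).\tag{5}$$
Each $x^k$ is a convex combination of $0$ and the $v^j$, so it lies in $\mathcal P$.

**Lemma 1.** Let $\eta,R\ge0$ and $1\le T\le K$. Suppose that $0\le g^k\le\nabla f(x^k)$ for $k\le T$, that $\langle g^k,x^*\rangle\ge\mathrm{OPT}-f(x^k)-\eta$ for $k<T$, and that $\mathrm{Reg}_T(x^*)\le R$. Then the *surpluses* $\omega_k=f(x^{k+1})-f(x^k)-\langle g^{k+1},v^k\rangle/K$ are non-negative, and
$$f(x^T)\ge(1-e^{-T/K})\min\{\mathrm{OPT},B\}-\eta-\frac{R}{Ka_{T-1}}+\frac1e\sum_{k<T}\omega_k.$$

## 4 Maximizing monotone DR-submodular continuous functions without smoothness

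We first record what cannot be achieved. The construction adapts the layered instances of Balkanski and Singer (2018) to gradient queries.

**Proposition 2.** Let $N\ge1$, $n=(5N)^N$ and $\mathcal P=\{x\ge0:\sum_ix_i\le1\}$. For every deterministic algorithm making fewer than $N$ queries, there is an instance with $\mathrm{OPT}=1$ and $L_{\mathcal P}\le5N$ on which the output has value at most $1/2$.

Thus $\Omega(\log n/\log\log n)$ queries are necessary. Moreover, the loss below $1-1/e$ on this instance exceeds $L_{\mathcal P}/(40N)$. So a deterministic bound in terms of $L_{\mathcal P}$ and $K$ alone cannot improve the order of (1). We use the dimension in this section, and Euclidean smoothness in the next.

Rescale the coordinates so that $\bar u=\mathbf 1$. Then $\mathcal P$ contains the unit vectors, and hence $\mathbf 1/n$. Algorithm 1 first finds the scale of OPT and then runs rule (4).

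> **Algorithm 1: Regularized continuous greedy**
>
> **Input:** $f$, $\mathcal P$ with $\bar u=\mathbf 1$, an integer $K\ge2$.
>
> *Stage 1.* Set $N=\lceil4\log_2(2n)\rceil$, $\mathcal P'=\frac12(\mathcal P+\mathbf 1/n)$ and $z^0=0$. For $k=1,\dots,N$:
> 1. With $\mu_k=\frac{2}{k+1}$, find $d^k\in\arg\max_{d\in\mathcal P'}\sum_i\nabla_if(z^{k-1})\,d_i^{1-\mu_k}$.
> 2. With $\gamma_k=\frac{2k}{N(N+1)}$, set $z^k=z^{k-1}+\gamma_kd^k$.
>
> *Stage 2.* Set $B=5f(z^N)$, $\tau=\mathbf 1/n$, $\Lambda=\ln n$ and $x^0=0$. For $k=0,\dots,K-1$:
>
> 3. Set $g^k=\nabla f(x^k)$.
> 4. If $\langle g^k,\tau\rangle>B$, set $v^k=\tau$. Otherwise take $v^k$ from (4), with the sum over $j$ starting at the first index $k_0$ for which $\langle g^{k_0},\tau\rangle\le B$.
> 5. Set $x^{k+1}=x^k+v^k/K$.
>
> **Return** $x^K$.

**Lemma 2.** Stage 1 gives $\mathrm{OPT}\le B\le5\,\mathrm{OPT}$.

**Lemma 3.** For every $B>0$ and every antitone sequence $g^0,\dots,g^K$, the directions of Step 4 satisfy $\mathrm{Reg}_K(u)\le B\ln(en)$ for all $u\in\mathcal P$.

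**Theorem 1 (Approximation guarantee).** Algorithm 1 makes at most $K+\lceil4\log_2(2n)\rceil$ queries and returns $x^K\in\mathcal P$ with
$$f(x^K)\ge\Big(1-\frac1e-\frac{5\ln(en)}{K}\Big)\mathrm{OPT}.$$

Taking $K=\lceil5\ln(en)/\epsilon\rceil$ gives the following.

**Corollary 1.** Over any down-closed convex set, $O(\epsilon^{-1}\log n)$ queries suffice for a deterministic $(1-1/e-\epsilon)$-approximation.

For fixed small $\epsilon$, this is optimal up to a factor $\log\log n$ by Proposition 2.

**Time complexity.** The subproblems need no further access to $f$, and inverse-polynomial accuracy suffices for them (Appendix B.5). For a rational polytope with a polynomial-time separation oracle, the running time is polynomial in the input size and $1/\epsilon$.

## 5 Maximizing smooth monotone DR-submodular continuous functions

In this section we do not rescale. We are given $L,D>0$ such that $\nabla f$ is $L$-Lipschitz on $\mathcal P$ and $\|v\|\le D$ for all $v\in\mathcal P$. Put $p=\nabla f(0)$. Coordinates with $p_i=0$ do not affect $f$, so we delete them. Define
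$$Q=2LD^2,\qquad V=\max_{v\in\mathcal P}\Big\{\langle p,v\rangle-\frac L2\|v\|^2\Big\},$$
and let $y$ be the maximizer, which is one projected gradient step from the origin. Smoothness gives $0<V\le f(y)\le\mathrm{OPT}$.

Algorithm 2 makes two changes. First, the truncation levels are proportional to $p$, which removes the dimension from the regret. Second, a partial derivative is slightly discounted once its coordinate passes a threshold. The discount is inspired by measured continuous greedy (Feldman et al., 2011), which beats $1-1/e$ on polytopes of positive density. Here it produces a surplus of order $\mathrm{OPT}^2/Q$ on every $\mathcal P$, unless $y$ is already good enough.

> **Algorithm 2: Discounted regularized continuous greedy**
>
> **Input:** $f$, $\mathcal P$, $L$, $D$, a cap $B\in[V,Q]$, an even integer $K\ge2$.
>
> Set $\tau=\frac{B}{QL}\,p$, $\ \Lambda=\ln\frac{KQ^2}{B^2}$, $\ h=\frac{p}{10L}$, $\ \sigma=\frac{B}{1000Q}$ and $x^0=0$. For $k=0,\dots,K-1$:
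> 1. Set $g_i^k=\nabla_if(x^k)$ if $x_i^k\le h_i$, and $g_i^k=(1-\sigma)\nabla_if(x^k)$ otherwise.
> 2. Take $v^k$ from (4) and set $x^{k+1}=x^k+v^k/K$.
>
> **Return** $x^K$.

**Lemma 4.** Let $\mathcal E=(\Lambda+2)B/K$ and $c_0=4\cdot10^{-6}$.

(a) Always, $f(x^K)\ge(1-1/e)\min\{\mathrm{OPT},B\}-B/100-\mathcal E$.

(b) If $V<(1-1/e)\mathrm{OPT}$ and $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$, then
$$f(x^K)\ge(1-1/e)\,\mathrm{OPT}+c_0B^2/Q-2\mathcal E.$$

Part (b) explains the acceleration. Ignoring constants and logarithms, the net loss is $B/K-B^2/Q$, which is at most $Q/(4K^2)$ for every $B$. Searching over $B$ gives the second main result.

**Theorem 2.** Let $\kappa=4+LD^2/\mathrm{OPT}$. Given $L$ and $D$, but not OPT, one can deterministically find $x\in\mathcal P$ with either of the following guarantees.

(i) For $0<\delta\le LD^2$: $\ f(x)\ge(1-1/e)\mathrm{OPT}-\delta$, using
$$O\Big(\sqrt{LD^2/\delta}\,\log(2LD^2/\delta)\Big)\ \text{queries}.$$

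(ii) For $0\le\epsilon<1$: $\ f(x)\ge(1-1/e-\epsilon)\mathrm{OPT}$, using
$$O\big((\min\{1/\epsilon,\kappa\}+\log\log\kappa)\log\kappa\big)\ \text{queries}.$$

By (i), the error after $K$ queries is $O(LD^2\log^2K/K^2)$. By (ii) with $\epsilon=0$, the ratio $1-1/e$ is reached with no error term after $O(\kappa\log\kappa)$ queries. The constants in this section are large, and we have not optimized them.

**Time complexity.** Apart from one projection to compute $y$, each query is accompanied by at most one program (4).

## 6 Examples of applications

**Budget allocation.** The influence objective considered by Bian et al. (2017) is $f(x)=\sum_t\big(1-\prod_s(1-p_{st})^{x_s}\big)$, with probabilities $p_{st}<1$. Already for one channel, one customer and a unit budget, $L_{\mathcal P}=\ln^2(1-p_{st})$ is unbounded while $\mathrm{OPT}\le1$. The bound of Corollary 1 does not depend on the probabilities, the budgets or the number of constraints.

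**Set functions under a matroid constraint.** The gradient of a multilinear extension can be estimated in one round of value queries, and Stage 2 tolerates the sampling error.

**Corollary 2.** Let $F$ be a monotone submodular set function on $n$ elements with $F(\emptyset)=0$, and let a matroid be given by an independence oracle. For $0<\epsilon<1/2$, a randomized algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ evaluates $F$ in at most $\lceil8\ln(en)/\epsilon\rceil+2$ rounds and returns an independent set $S$ with
$$\mathbb E\,F(S)\ge(1-1/e-\epsilon)\max_{I\text{ independent}}F(I).$$

For fixed $\epsilon$, this is within a factor $\log\log n$ of the lower bound of Balkanski and Singer (2018). Only rounds of queries to $F$ are counted. We claim no improvement in total work or in rounds of matroid queries.

## 7 Conclusion

Choosing the directions of continuous greedy by a regularized online rule removes the smoothness assumption from the $(1-1/e)$ guarantee, and $O(\epsilon^{-1}\log n)$ gradients then suffice over any down-closed convex set. For smooth functions, the same rule improves the rate from $1/K$ to $1/K^2$, up to logarithms. We do not know whether the dependence on $\epsilon$ in Corollary 1, or on $\delta$ in Theorem 2, is optimal.

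# Appendix

## A Proofs of the properties of antitone gradient sequences

### A.1 Proof of Proposition 1

We treat a general error $\xi\ge0$ and write $\xi'=\xi+\sqrt{2\xi\Gamma}$.

Let $c_i(s)=\psi_i(s)-s\psi_i'(s)$. The derivative $\psi_i'$ is $(1/\tau_i)$-Lipschitz, with $\psi_i''(t)=-1/t$ on $(\tau_i,b_i)$ and $\psi_i''=0$ outside $[\tau_i,b_i]$. Hence $c_i(s)=(\min\{s,b_i\}-\tau_i)_+$. In vector form,
$$c(w)\ge0,\qquad w-c(w)=\rho(w).$$
Put $A_k(v)=\sum_{j\le k}a_j\min\{\langle g^j,v\rangle,B\}$, with $A_{-1}=0$, and define the potential
$$U_k=\max_{(v,w)\in Z(g^k)}\Big\{A_{k-1}(v)+\sum_ig_i^k\psi_i(w_i)\Big\}.$$
Then $U_0\le\Lambda B$. Also $U_T\ge A_{T-1}(u)$, because $(u,0)\in Z(g^T)$.

Fix $k$ and write $g=g^k$, $g'=g^{k+1}$ and $(v,w)=(v^k,w^k)$. Raising $w$ towards $v$ does not decrease the objective of (4), so we may assume
$$\langle g,w\rangle=\min\{\langle g,v\rangle,B\}.\tag{6}$$

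Let $(v',w')\in Z(g')$ attain $U_{k+1}$. Set $w_i''=w_i'g_i'/g_i$, or $w_i''=0$ if $g_i=0$. Since $0\le g'\le g$, we have $0\le w''\le w'$ and $g_iw_i''=g_i'w_i'$. Therefore $(v',w'')\in Z(g)$. Let
$$G=A_k(v')-A_k(v)+\sum_ig_i\psi_i'(w_i)(w_i''-w_i).$$
Move a fraction $t\in(0,1]$ of the way from $(v,w)$ to $(v',w'')$. This stays in the convex set $Z(g)$. By concavity of $A_k$ and the Lipschitz bound on $\psi_i'$, the objective of (4) increases by at least $tG-t^2\Gamma/2$. The increase is at most $\xi$, so
$$G\le\inf_{0<t\le1}(\xi/t+t\Gamma/2)\le\xi'.$$

Concavity gives $\psi_i(w_i')\le c_i(w_i)+\psi_i'(w_i)w_i'$. Using this, then $g_i'w_i'=g_iw_i''$, and then $G\le\xi'$, we get
$$\begin{aligned}
U_{k+1}&\le A_k(v')+\sum_ig_i\psi_i'(w_i)w_i''+\langle g',c(w)\rangle\\
&\le A_k(v)+\sum_ig_i\psi_i'(w_i)w_i+\langle g',c(w)\rangle+\xi'\\
&=A_k(v)+\sum_ig_i\psi_i(w_i)-\langle g-g',c(w)\rangle+\xi'.
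\end{aligned}$$
By (6), the first two terms of the last line sum to at most $U_k+a_k\langle g,w\rangle$. Since $a_k\le1$ and $\langle g-g',c(w)\rangle\ge0$,
$$\begin{aligned}
U_{k+1}-U_k-\xi'&\le a_k\big[\langle g,w\rangle-\langle g-g',c(w)\rangle\big]\\
&=a_k\big[\langle g',w\rangle+\langle g-g',\rho(w)\rangle\big]\\
&\le a_k\langle g',v\rangle+\langle g-g',\rho(v)\rangle.
\end{aligned}$$
The last step uses $w\le v$ and the monotonicity of $\rho$. Summing over $k<T$ and inserting the bounds on $U_0$ and $U_T$ proves the claim. ∎

### A.2 Proof of Lemma 1

Write $f_k=f(x^k)$ and $W=\min\{\mathrm{OPT},B\}$. By (2) and $g^{k+1}\le\nabla f(x^{k+1})$, we have $\omega_k\ge0$. Since $f_k,\eta\ge0$, the hypothesis gives $\min\{\langle g^k,x^*\rangle,B\}\ge W-\eta-f_k$. Thus
$$\frac RK\ge\sum_{k<T}a_k\Big[\frac{W-\eta}{K}+\omega_k-f_{k+1}+\Big(1-\frac1K\Big)f_k\Big].$$
Because $a_k(1-1/K)=a_{k-1}$ and $f_0=0$, the terms in $f$ telescope to $-a_{T-1}f_T$. Moreover,
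$$\frac1K\sum_{k<T}a_k=a_{T-1}\big(1-(1-1/K)^T\big).$$
Divide by $a_{T-1}$, and use $1-e^{-T/K}\le1-(1-1/K)^T\le1$ and $a_k/a_{T-1}\ge1/e$. ∎

## B Proofs for maximization without smoothness

### B.1 Proof of Proposition 2

Let $q=5N$ and write $x(S)=\sum_{i\in S}x_i$. Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\min\{1,(2-qs)_+\}$. It is concave and non-decreasing, equals $s$ on $[0,1/q]$, and is at most $\min\{s,3/(2q)\}$.

We may assume that the algorithm queries $y^1,\dots,y^{N-1}$ and outputs $y^N$. Start with $S_0=\{1,\dots,n\}$. Given $y^k$, let $S_k$ consist of the $|S_{k-1}|/q$ coordinates of $S_{k-1}$ on which $y^k$ is smallest. Then $y^k(S_k)\le1/q$. Answer according to
$$f^{(k)}(x)=\sum_{j=1}^k\phi\big(x(S_{j-1}\setminus S_j)\big)+x(S_k).$$
The function $f=f^{(N)}$ is monotone and DR-submodular. Since $y^k(S_k)\le1/q$, it has the same value and gradient as $f^{(k)}$ at $y^k$. So all answers are consistent with $f$.

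The unit vector supported on $S_N$ attains $\mathrm{OPT}=1$, while $f(y^N)\le3N/(2q)+1/q\le1/2$. Finally, the derivative along $v\in\mathcal P$ has Lipschitz constant at most $q\sum_jv(S_{j-1}\setminus S_j)^2\le q$. ∎

### B.2 Proof of Lemma 2

We have $\mathcal P'\subseteq\mathcal P\cap[1/(2n),1]^n$ and $\sum_k\gamma_k=1$. So all $z^k$ lie in $\mathcal P$, and $B\le5\,\mathrm{OPT}$. Define
$$H_k=\max_{d\in\mathcal P'}\sum_i\nabla_if(z^k)\,d_i^{1-\mu_k},\qquad\pi_k=\langle\nabla f(z^k),d^k\rangle.$$
Since $\mu_1=1$, we have $H_1\le2n\pi_1$.

For $k\ge2$, write $\mu=\mu_k<1$, $d=d^k$, $g=\nabla f(z^{k-1})$ and $g'=\nabla f(z^k)\le g$. For every $d'\in\mathcal P'$,
$$\sum_ig_id_i^{-\mu}d_i'\le\sum_ig_id_i^{1-\mu}\le H_{k-1}.\tag{7}$$
The first inequality is the first-order optimality of $d$. The second holds because $d_i\le1$ and $\mu\le\mu_{k-1}$. By Hölder's inequality and $d_i\ge1/(2n)$,
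$$\sum_ig_i'(d_i')^{1-\mu}\le\Big(\sum_ig_i'd_i^{-\mu}d_i'\Big)^{1-\mu}\Big(\sum_ig_i'd_i^{1-\mu}\Big)^{\mu}\le H_{k-1}^{1-\mu}\big((2n)^\mu\pi_k\big)^\mu.$$
Maximize over $d'$ and raise to the power $k(k+1)/2$. As $k\mu_k\le2$, this gives
$$H_k^{k(k+1)/2}\le(2n)^2\,\pi_k^k\,H_{k-1}^{k(k-1)/2}.$$
Iterating, and then using the weighted AM-GM inequality and (2), we obtain
$$H_N\le(2n)^{4/(N+1)}\prod_k\pi_k^{\gamma_k}\le2\sum_k\gamma_k\pi_k\le2f(z^N).$$
On the other hand, the point $d=(x^*+\mathbf 1/n)/2$ and (3) show that $H_N\ge\frac12(\mathrm{OPT}-f(z^N))$. Hence $\mathrm{OPT}\le5f(z^N)=B$. ∎

### B.3 Proof of Lemma 3

The numbers $\langle g^k,\tau\rangle$ are non-increasing. If $\langle g^{k+1},\tau\rangle>B$, then $v^k=\tau$ and the $k$-th term of the regret is non-positive. So we may assume that there is a first index $k_0\le K$ with $\theta:=\langle g^{k_0},\tau\rangle\le B$.

Among the terms with $k<k_0$, only the last can be positive, and it is at most $B-\theta$. From $k_0$ on, Proposition 1 applies. Since $b=\mathbf 1$, we have $\rho(v^k)\le\tau$. These terms therefore sum to at most
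$$B\ln n+\sum_{k=k_0}^{K-1}\langle g^k-g^{k+1},\tau\rangle\le B\ln n+\theta.$$
The total is at most $B\ln n+B$. ∎

### B.4 Proof of Theorem 1

The iterates increase, so the sequence $g^k=\nabla f(x^k)$, $0\le k\le K$, is antitone. By (3) and Lemma 3, Lemma 1 applies with $T=K$, $\eta=0$ and $R=B\ln(en)$. Since $a_{K-1}=1$, Lemma 2 gives the stated bound. The queries are at $z^0=x^0$, at $z^1,\dots,z^N$ and at $x^1,\dots,x^{K-1}$. ∎

### B.5 Solving the subproblems

In Stage 2, $\Gamma=n\sum_ig_i^{k_0}\le n^2B$. By Proposition 1 and Lemma 1, an error $\xi$ in each program (4) lowers the final guarantee by at most $\xi+n\sqrt{2\xi B}$.

Interpolating each $\psi_i$ linearly on a grid of mesh $1/m$ changes the objective by at most $\Gamma/m^2$, and turns (4) into a linear program. Linear programs over a rational polytope with a polynomial-time separation oracle can be solved in polynomial time (Grötschel et al., 1988).

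In Stage 1 it suffices that the first inequality of (7) hold up to a factor $1+1/N$. This multiplies the bound on $H_N$ by $(1+1/N)^{(N-1)/3}\le e^{1/3}$, so the constant $5$ in the algorithm and the theorem becomes $7$. On $\mathcal P'$ the objective is at least $\sum_ig_i/(2n)$, and its $i$-th second derivative is at most $4n^2g_i$ in absolute value. Also $1-\mu_k\ge1/3$ for $k\ge2$. The segment argument of A.1 then shows that inverse-polynomial relative accuracy gives the relaxed inequality, and the same interpolation provides that accuracy.

## C Proofs for smooth maximization

We use $(s-t)_+\le s^2/(4t)$ for $t>0$, together with two facts about $V$. First, (3) gives $\langle p,x^*\rangle\ge\mathrm{OPT}$, so the point $tx^*$ shows
$$V\ge t\,\mathrm{OPT}-t^2Q/4\qquad(0\le t\le1).\tag{8}$$
Second, if $z\in\mathcal P$ and $z\le\theta p/L$ with $\theta<2$, then $L\|z\|^2\le\theta\langle p,z\rangle$. Therefore
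$$\langle p,z\rangle\le\frac{V}{1-\theta/2}.\tag{9}$$

### C.1 Proof of Lemma 4

Define $g^K$ by the same formula as the other $g^k$. The sequence is antitone, and $0\le g^k\le\nabla f(x^k)\le p$.

**1) The cost of discounting.** If $x_i^k>h_i$, then $(x_i^*-x_i^k)_+\le(1-\sigma)x_i^*+(\sigma x_i^*-h_i)_+$. By (3),
$$\mathrm{OPT}-f(x^k)-\langle g^k,x^*\rangle\le\sum_i\frac{p_i\sigma^2(x_i^*)^2}{4h_i}\le\frac52\sigma^2LD^2=\frac{\sigma B}{800}=:\eta.$$

**2) The regret.** The terms of the sum in Proposition 1 are non-negative, so it suffices to bound that sum for $T=K$. We have $b=\frac{KQ}{BL}p$, so
$$\langle g^k-g^{k+1},(v^k-b)_+\rangle\le\sum_i\frac{p_i(v_i^k)^2}{4b_i}\le\frac{B}{8K}.$$
For the part $v^k\wedge\tau$, we use
$$g_i^k-g_i^{k+1}\le\nabla_if(x^k)-\nabla_if(x^{k+1})+\sigma p_i\,\mathbb 1[x_i^k\le h_i<x_i^{k+1}].\tag{10}$$
Since $\tau\le p/L$ and $V\le B$, inequality (9) with $\theta=1$ gives
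$$\|v^k\wedge\tau\|^2\le\frac{B}{QL}\langle p,v^k\wedge\tau\rangle\le\frac{2BV}{QL}\le\frac{B^2}{L^2D^2}.$$
Also $\|\nabla f(x^k)-\nabla f(x^{k+1})\|\le LD/K$. By Cauchy-Schwarz, the gradient differences in (10) contribute at most $B$ in total.

Each coordinate crosses its threshold at most once, and $\tau\le10h$. By (9), the indicators in (10) contribute at most
$$10\sigma\langle p,x^K\wedge h\rangle\le20\sigma V\le B/50.$$
Altogether, $\mathrm{Reg}_T(x^*)\le(\Lambda+2)B=K\mathcal E$ for every $T\le K$. Lemma 1 with $T=K$ now proves (a).

**3) The surplus.** Assume the hypotheses of (b). Let
$$\ell_k=\frac1K\sum_{i:\ x_i^{k+1}\le h_i}\nabla_if(x^{k+1})\,v_i^k.$$
By the definition of $g^{k+1}$ and by (2),
$$\frac{\langle g^{k+1},v^k\rangle}{K}=(1-\sigma)\frac{\langle\nabla f(x^{k+1}),v^k\rangle}{K}+\sigma\ell_k\le(1-\sigma)\big(f(x^{k+1})-f(x^k)\big)+\sigma\ell_k.$$
Hence $\omega_k\ge\sigma\big(f(x^{k+1})-f(x^k)-\ell_k\big)$.

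Take $T=K/2$. The increments of coordinate $i$ counted in $\ell_0,\dots,\ell_{T-1}$ sum to at most $\min\{x_i^T,h_i\}$. Since all surpluses are non-negative,
$$\sum_{k<K}\omega_k\ge\sum_{k<T}\omega_k\ge\sigma\big(f(x^T)-\langle p,x^T\wedge h\rangle\big).$$
The point $2x^T$ is the average of $v^0,\dots,v^{T-1}$. So $z=2(x^T\wedge h)$ lies in $\mathcal P$ and satisfies $z\le p/(5L)$. By (9),
$$\langle p,x^T\wedge h\rangle\le\tfrac59V\le0.352\,\mathrm{OPT}.$$
Lemma 1 at time $T$ gives $f(x^T)\ge0.393\,\mathrm{OPT}-\eta-e\mathcal E$. Consequently,
$$\sum_{k<K}\omega_k\ge\sigma(0.04\,\mathrm{OPT}-\eta-e\mathcal E).$$
Now apply Lemma 1 at time $K$, with $\sigma\le1$ and $\mathrm{OPT}\ge B/2$:
$$f(x^K)-(1-1/e)\mathrm{OPT}\ge0.014\,\sigma\,\mathrm{OPT}-2\eta-2\mathcal E\ge(0.007-0.0025)\,\sigma B-2\mathcal E.$$
Since $\sigma B=B^2/(1000Q)$, this proves (b). ∎

### C.2 Proof of Theorem 2

Let $B_j=2^{-j}Q$. For $B\in[V,Q]$ and $1\le N\le Q/B$, a *$(B,N)$-run* is Algorithm 2 with the smallest even $K\ge2$ for which $2\mathcal E\le c_0B/N$. Since $\mathcal E=B\big(2+\ln K+2\ln(Q/B)\big)/K$, such a run uses $O(N\log(2Q/B))$ queries.

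Both procedures below return the best point among $y$ and the outputs of their runs. If $V\ge(1-1/e)\mathrm{OPT}$, then $y$ meets both guarantees. Call the remaining case the *main case*.

In the main case, (8) with $t=1$ gives $\mathrm{OPT}<eQ/4<Q$. So there is $j^*\ge0$ with $\mathrm{OPT}\le B_{j^*}<2\,\mathrm{OPT}$, and $B_{j^*}\in[V,Q]$. By Lemma 4(b), a $(B_{j^*},N)$-run falls below $(1-1/e)\mathrm{OPT}$ by at most
$$c_0B_{j^*}\Big(\frac1N-\frac{B_{j^*}}{Q}\Big).\tag{11}$$

**Part (i).** For every $j\ge0$ with $B_j\ge\max\{V,\delta\}$, perform a $(B_j,N_j)$-run with $N_j=\min\{B_j/\delta,\ Q/B_j\}$.

Consider the main case. If $B_{j^*}<\delta$, then $\mathrm{OPT}<\delta$ and every feasible point meets the guarantee. Otherwise the run for $j^*$ is performed, and (11) is at most $\delta$.

Splitting the sum at $B_j=\sqrt{Q\delta}$ gives two geometric series, so $\sum_jN_j\le4\sqrt{Q/\delta}$. Since $Q/B_j\le Q/\delta$ and $Q/\delta\ge2$, the total number of queries is $O(\sqrt{Q/\delta}\,\log(Q/\delta))$.

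**Part (ii).** If $V>Q$, we are not in the main case and we return $y$. Otherwise let $J=\lfloor\log_2(Q/V)\rfloor$. Inequality (8) with $t=\min\{1,2\,\mathrm{OPT}/Q\}$ gives $V\ge\min\{\mathrm{OPT}/2,\ \mathrm{OPT}^2/Q\}$. Hence $Q/V\le4\kappa^2$ and $J=O(\log\kappa)$.

Say that $j\in\{0,\dots,J\}$ *passes* if the $(B_j,1)$-run has value at least $B_j/2$. Passing implies $\mathrm{OPT}\ge B_j/2$. Failing implies $\mathrm{OPT}<B_j$, by Lemma 4(a). Declare that $-1$ fails and $J+1$ passes. Bisection then finds an index $j$ that fails while $j+1$ passes. It uses $O(\log\log\kappa)$ runs of $O(\log\kappa)$ queries each.

For each $l\in\{j,j+1,j+2\}\cap\{0,\dots,J\}$, perform a $(B_l,N)$-run with $N=\min\{2/\epsilon,\ Q/B_l\}$. Either $j=-1$ or $B_j>\mathrm{OPT}$, so $Q/B_l\le8\kappa$. These runs therefore use $O(\min\{1/\epsilon,\kappa\}\log\kappa)$ queries.

In the main case we have $B_j/4\le\mathrm{OPT}<B_j$. This also holds for the two declared indices, because $B_{J+1}<V\le\mathrm{OPT}<Q$. So $j^*$ is one of the indices $l$. For that run, (11) is zero if $N=Q/B_{j^*}$, and at most $\epsilon\,\mathrm{OPT}$ if $N=2/\epsilon$. ∎

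## D Proof of Corollary 2

Delete the loops of the matroid, so that its polytope $\mathcal P$ has $\bar u=\mathbf 1$. Let $f$ be the multilinear extension of $F$. It is monotone and DR-submodular, and $\mathrm{OPT}=\max_{\mathcal P}f$ is at least the discrete optimum.

We use two published facts:

- The polytope $\mathcal P$ has a polynomial-time separation algorithm (Cunningham, 1984).
- Randomized pipage rounding maps any $x\in\mathcal P$, in polynomial time and without evaluating $F$, to an independent set $S$ with $\mathbb E\,F(S)\ge f(x)$ (Calinescu et al., 2011).

In the first round, compute $M=\max_iF(\{i\})$. We may assume $M>0$. Then $M\le\mathrm{OPT}\le nM$, and all marginal values lie in $[0,M]$. Run Stage 2 of Algorithm 1 with $K=\lceil8\ln(en)/\epsilon\rceil$, in parallel for all caps $B=2^jM$ with $0\le j\le\lceil\log_2n\rceil$. We analyze a copy with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

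Each $\nabla_if(x^k)$ is the expected marginal value of $i$ with respect to a random set. Let $\zeta=\epsilon M/(8n)$. In one round, estimate every coordinate from $O(n^2\epsilon^{-2}\log(nK/\epsilon))$ fresh samples, and call the estimate $\hat g^k$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/4$ all $nK$ estimates of this copy have error at most $\zeta$. Replace Step 3 by
$$g^k=\bigwedge_{j\le k}(\hat g^j-\zeta\mathbf 1)_+,$$
and put $g^K=g^{K-1}\wedge\nabla f(x^K)$ for the analysis.

This sequence is antitone. The true gradients are antitone as well, so when the estimates are accurate,
$$\nabla f(x^k)-2\zeta\mathbf 1\le g^k\le\nabla f(x^k).$$
By (3) and Lemma 3, Lemma 1 then applies with
$$\eta=2n\zeta\le\epsilon\,\mathrm{OPT}/4,\qquad R/K=B\ln(en)/K\le\epsilon\,\mathrm{OPT}/4.$$
By Appendix B.5, the programs (4) can be solved in polynomial time at a further loss of at most $\epsilon M/4$. Including the failure probability gives $\mathbb E f(x^K)\ge(1-1/e-\epsilon)\mathrm{OPT}$.

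Finally, round the output of every copy, evaluate the resulting sets in one more round, and return the best. The total is $K+2$ rounds. ∎
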